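# Constraint Demotion is nearly optimal among efficient ranking learners, if planted dense subgraphs are hard to detect

Claude

*Autonomous unpublished manuscript*

**Abstract** — Error-driven Constraint Demotion learns a ranking of $n$ constraints in Optimality Theory (OT) with at most $n(n-1)/2$ errors. A learner that draws a random ranking compatible with its past data makes at most $n\ln n$ errors in expectation. Magri (2010) showed that algorithms for Harmonic Grammar (HG) can be imported into OT, which suggests looking to Machine Learning for an efficient way to reach the smaller bound. I prove that there is none, assuming the Planted Dense Subgraph conjecture. The result covers every polynomial-time learner, randomized or not, that chooses a ranking or an HG weight vector before seeing the next datum. For every $\varepsilon>0$ and all large $n$, such a learner makes at least $n^{2-\varepsilon}$ expected errors on some fixed OT-compatible sequence of data. Each datum has one loser-preferrer and at most two winner-preferrers, whereas one winner-preferrer allows efficient learning with $O(n\log n)$ expected errors. A weaker superlinear bound follows from the assumption that NP has no polynomial-size circuits. The commitment to a grammar matters: on data involving at most three constraints each, an efficient predictor that holds no grammar makes $O(n\log^3 n)$ expected errors.

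## 1 Introduction

An online learner for *Optimality Theory* (OT; Prince and Smolensky 2004) holds a ranking of $n$ constraints and revises it as data come in. The usual measure of its quality is the number of errors it makes along the way. The benchmark is Tesar and Smolensky's (1998) *Constraint Demotion*, which makes at most $n(n-1)/2$ errors; see also Boersma (2009). Magri (2012) obtains quadratic bounds for algorithms that also promote constraints.

Far fewer errors are possible in principle, because there are only $n!$ rankings. Riggle (2010) obtains $O(n\log n)$ errors by following the majority of the rankings compatible with the past data. Drawing one such ranking at random does as well in expectation. Neither method comes with a polynomial bound on its running time. This leaves question (1).

(1) Is there a polynomial-time online ranking algorithm whose worst-case expected number of errors is nearly linear in $n$, or at least $O(n^{2-\varepsilon})$ for some $\varepsilon>0$?

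There is reason to expect a positive answer. *Harmonic Grammar* (HG) is a linear model, and linear models have efficient learners whose error bounds are within a logarithmic factor of the best possible (Maass and Turán 1994). Magri (2010) shows that OT data can be translated into HG data so that the solutions of the HG problem yield exactly the solutions of the OT problem. He concludes that HG has no computational advantages over OT, and proposes to build OT learners out of HG learners.

This paper shows that the answer to (1) is nevertheless negative, under a standard conjecture from average-case complexity.

(2) Assume the Planted Dense Subgraph conjecture, and fix $\varepsilon>0$. Every polynomial-time online algorithm whose hypotheses are rankings or weight vectors makes at least $n^{2-\varepsilon}$ expected errors on some OT-compatible sequence, for all large $n$.

The algorithm may be stochastic and may store all of its data. The sequence is fixed in advance and does not react to the algorithm's random choices. Under the conjecture, then, no such algorithm improves on the exponent of Constraint Demotion.

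The argument runs as follows. Suitable data force the top of any compatible ranking to encode a solution of a monotone circuit. The target ranking uses a very small solution, but an efficient learner can find only very large ones. The learner therefore ranks too many constraints high, and it can be corrected about them one at a time, nearly $n$ times. Because the target's solution is small, this episode uses up very few constraints. It can thus be repeated nearly $n$ times.

Section 2 describes the learning problem and earlier work. Section 3 states the lower bounds and explains the construction. Section 4 discusses their consequences and limits. The proofs are in the Appendices.

## 2 Description of the online learning problem

Subsection 2.1 fixes the notation for data and hypotheses. Subsection 2.2 defines the algorithms under study. Subsection 2.3 reviews known bounds.

### 2.1 Rows, rankings and weights

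A piece of data compares an intended winner with a loser. It is summarized by a *comparative row*, which marks each constraint as winner-preferring (W), loser-preferring (L) or even. A ranking is *OT-compatible* with the row iff it places some winner-preferrer above all loser-preferrers. A sequence of rows is OT-compatible iff a single ranking is OT-compatible with all of them.

I write $[A\,;\,\ell]$ for the row whose winner-preferrers form the set $A$ and whose only loser-preferrer is $\ell$. This row is *short* iff $A$ has one or two elements. Following Magri (2010), the *derived* HG row has entry $1$ at each constraint of $A$ and entry $-|A|$ at $\ell$. The two kinds of short rows are shown in (3), with even constraints omitted.

(3) $\qquad [\,\mathrm W\;\;\mathrm L\,]\Longrightarrow[\,1\;\;{-1}\,]\qquad\qquad [\,\mathrm W\;\;\mathrm W\;\;\mathrm L\,]\Longrightarrow[\,1\;\;1\;\;{-2}\,]$

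A *hypothesis* is a vector $\theta$ that assigns a number $\theta(c)$ to each constraint $c$. A ranking is identified with the vector that assigns $n,n-1,\dots,1$ to the constraints from top to bottom. A hypothesis *passes* a row iff some winner-preferrer has a larger value than every loser-preferrer. For $[A\,;\,\ell]$, this is condition (4).

(4) $\qquad \max_{a\in A}\theta(a)>\theta(\ell)$

For a ranking, passing is just OT-compatibility. A weight vector is HG-compatible with the derived row iff the *average* of its weights over $A$ exceeds $\theta(\ell)$. This implies (4), whatever the signs of the weights, which is the content of Magri's Claim 5. A lower bound on the number of failures to pass therefore applies to OT learners, and also to HG learners trained on the derived rows.

### 2.2 Online algorithms and their errors

An *online algorithm* repeats the steps in (5) at times $t=1,2,\dots$

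(5) a. It chooses a hypothesis $\theta^t$, using $n$, the previous rows and random coins.

  b. It receives the $t$th row.

  c. It makes an *error* iff $\theta^t$ does not pass that row.

The algorithm is *efficient* iff step (5a) takes time polynomial in $n$ and $t$. It need not be gradual, memoryless or error-driven.

Let $E(n)$ be the supremum of the algorithm's expected number of errors over all finite OT-compatible sequences of short rows on $n$ constraints. The expectation is over the algorithm's coins.

### 2.3 What is known on the number of errors

For deterministic algorithms and unrestricted rows, a simple adversary shows that $n(n-1)/2$ cannot be improved.[^1] That adversary knows the current hypothesis, so randomization defeats it. Let the *sampling algorithm* choose $\theta^t$ uniformly among the rankings that are OT-compatible with all previous rows. Claim 1 collects standard facts about it; compare Maass (1991), Goldman et al. (1993) and Riggle (2010). Appendix A.1 recalls the proof.

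**Claim 1** *On every OT-compatible sequence, the sampling algorithm makes at most $\ln n!\le n\ln n$ expected errors. If each row has a single winner-preferrer, an efficient algorithm makes at most $1+\ln n!$ expected errors.* ■

With a single winner-preferrer, learning is a form of sorting; see Alon et al. (2026) for a recent study. With two, the learner faces the *credit problem* (Dresher 1999): the row does not say which winner-preferrer is responsible for the winner.

Familiar hardness results for learning with a prescribed kind of hypothesis rest on the difficulty of finding any compatible hypothesis (Pitt and Valiant 1988). Eisner (2000) proves results of this kind for OT when the competitors are given implicitly. For explicit rows, a compatible ranking is easy to find, so a different source of hardness is needed.

Mine is the problem of finding small solutions of monotone circuits. It was studied by Alekhnovich et al. (2001) and, in connection with AND/OR scheduling, by Goldwasser and Motwani (1997). Hancock et al. (1996) prove that the related problem of finding short decision lists is hard to approximate. These results concern the size of a solution. Rankings all have the same size, and the task here is to turn a gap in size into a large number of online errors.

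[^1]: The adversary fixes the target from the top down. Let $U$ be the set of constraints not yet placed, all initially candidates for the next position. If the learner's ranking departs from the part already fixed, a row with one W and one L corrects it. Otherwise, let $c$ be its highest member of $U$. The adversary presents $[U\setminus\{c\}\,;\,c]$ and discards $c$ as a candidate. When one candidate remains, it is placed. Each position costs at least $|U|-1$ errors.

## 3 The quadratic bound is hard to beat

### 3.1 Main claims

Fix constants $0<\beta<\alpha<1$ and $0<\kappa<1/2$, and let $K=\lfloor N^\kappa\rfloor$. Consider the two distributions (6) over graphs with $N$ vertices.

(6) a. *Random:* each edge is present independently with probability $N^{\alpha-1}$.

  b. *Planted:* a set $S$ of $K$ vertices is chosen uniformly. Edges are then drawn independently, with probability $K^{\beta-1}$ inside $S$ and $N^{\alpha-1}$ elsewhere.

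The *Planted Dense Subgraph conjecture* is statement (7).

(7) For all such constants and every randomized polynomial-time test, the probabilities that the test accepts under (6a) and (6b) differ by at most $1/2$ for all large $N$.

The conjecture originates in Bhaskara et al. (2010). Versions of it are used by Chlamtáč et al. (2012) and Charikar et al. (2016), and Dhawan et al. (2025) prove its analogue for low-degree polynomial tests. I need it only for $\kappa=\alpha$ and $\beta=\alpha/2$, with $\alpha$ arbitrarily small.

**Claim 2** *Assume (7). For every efficient online algorithm of the form (5) and every $\varepsilon>0$, we have $E(n)\ge n^{2-\varepsilon}$ for all sufficiently large $n$.* ■

Some complexity assumption is unavoidable. If P = NP, the sampling algorithm can be run efficiently with negligible failure probability (Bellare et al. 2000). The next claim shows that a worst-case assumption already excludes every bound of the form $O(n\log^c n)$.

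**Claim 3** *Assume that NP does not have polynomial-size circuits. For every efficient online algorithm of the form (5) and every $0<\varepsilon<1$, we have $E(n)\ge n\cdot2^{(\log_2n)^{1-\varepsilon}}$ for infinitely many $n$.* ■

The rest of this section develops the construction. Appendices A.6 and A.7 assemble the proofs of the two claims.

### 3.2 Short rows can simulate a circuit

A *circuit* is a list of gates. Each gate is a variable, an AND of one or more earlier gates, or an OR of two earlier gates. The last gate is the *output*. A set $X$ of variables *satisfies* the circuit iff the output is true when exactly the variables in $X$ are true.

A *certificate* is a set of gates that contains the output, all inputs of each of its AND gates, and at least one input of each of its OR gates. The variables in a certificate satisfy the circuit.

Fix an integer $m\ge16$, and let $r$ be the least power of two with $r\ge4\log_2m$. Given a circuit $C$ with at most $m$ gates, form $C^+$ by replacing each variable $x$ with a complete binary tree of OR gates over $r$ new variables. These are the *tickets* of $x$. Any one ticket suffices to make $x$ true. The circuit $C^+$ has at most $2rm$ gates.

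Divide the constraints once and for all into $\lfloor n/3\rfloor$ *triples*, ignoring any that are left over. Each triple has a *main* constraint and two *ports*. Assign a distinct triple to each gate $v$ of $C^+$, with main constraint $c_v$ and ports $p_v,p'_v$. Write $z$ for the main constraint of the output. The intention is that a gate other than the output counts as true when its main constraint outranks $z$.

For example, an OR gate $v$ with inputs $u,u'$ contributes the rows in (8).

(8)
$$
\begin{array}{cccccc}
c_u&c_{u'}&z&p_v&p'_v&c_v\\ \hline
&&&\mathrm W&\mathrm W&\mathrm L\\
\mathrm W&&\mathrm W&\mathrm L&&\\
&\mathrm W&\mathrm W&&\mathrm L&
\end{array}
$$

Suppose that $c_v$ outranks $z$. By the first row, so does one of the ports. The row of that port cannot then be accounted for by $z$, and so the corresponding input must outrank $z$ too. If instead both ports are below $z$, the last two rows impose nothing further.

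In general, each port *requires* certain gates. The two ports of an OR gate require its first and its second input, respectively. Both ports of an AND gate require all its inputs. The ports of a ticket require nothing. The *wiring rows* are those in (9a) and (9b), and the *probes* are those in (9c).

(9) a. $[\{p_v,p'_v\}\,;\,c_v]$, for each gate $v$.

  b. $[\{c_u,z\}\,;\,p]$, for each port $p$ and each gate $u$ that it requires.

  c. $[\{z\}\,;\,c_v]$, for each ticket $v$.

All of these rows are short. For a hypothesis $\theta$, let $X(\theta)$ be the set of variables of $C$ that have some ticket $v$ with $\theta(c_v)>\theta(z)$. The reasoning just illustrated gives claim 4, proved in Appendix A.2.

**Claim 4** *If $\theta$ passes all wiring rows, then $X(\theta)$ satisfies $C$.* ■

### 3.3 One phase

Let $C$ have $\nu$ variables, and fix an integer $g\le\nu$. Call $\theta$ *revealing* iff $X(\theta)$ satisfies $C$ and has at most $g$ elements. By claim 4, a hypothesis that is not revealing fails either a wiring row or more than $g$ probes.

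A stochastic learner might try to get by with failing a single wiring row, chosen at random each time. To make this as costly as failing many probes, I present probes only rarely. Let $R$ be the number of wiring rows. A *phase* for $C$ is the random sequence of rows described in (10).

(10) a. Draw $T=(R+1)r\nu/2$ rows independently. Each wiring row has probability $1/(R+1)$. Each of the $r\nu$ probes has probability $1/((R+1)r\nu)$.

  b. Present these rows in order, but stop as soon as $r-1$ distinct tickets of some variable have been probed.

Every variable thus keeps an unprobed ticket. Note also that a phase can be generated from $C$ without knowing a small certificate. Appendix A.3 proves the following bound.

**Claim 5** *Run a phase for $C$ after any earlier rows. Let $\rho$ be the probability that some hypothesis used in the phase is revealing. The expected number of errors in the phase is at least $(7/8-\rho)\,g/2$. In particular, it is at least $g/8$ if $\rho\le5/8$.* ■

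### 3.4 Many phases on the same constraints

Suppose that $C$ has a certificate with at most $k$ gates. Once the phase is over, extend it to a certificate of $C^+$ by following, for each of its variables, a path to an unprobed ticket. The extension has at most $k(1+\log_2r)\le kr$ gates. *Retire* the triples of these gates.

The target ranking can place all other triples below $z$. The rows (9b) and (9c) then say nothing more about them, and the rows (9a) are the same in every phase. These triples are therefore free to simulate a new circuit. Each new phase assigns its gates to the first triples that have not been retired. Appendix A.4 proves that the process stays consistent.

**Claim 6** *Let $k\le m$ and $n\ge18rm$, and put $Q=\lfloor n/(6kr)\rfloor$. Take up to $Q$ circuits with at most $m$ gates each. Suppose that all but possibly the last come with a certificate of at most $k$ gates. Then there are enough triples to run their phases in succession, and the resulting sequence is OT-compatible for every outcome of the draws.* ■

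Since $Q\ge n/(12kr)$, a learner that incurs $g/8$ expected errors in each of $Q$ phases incurs at least the total in (11).

(11) $\qquad \dfrac{Qg}{8}\ \ge\ \dfrac{n}{96\,r}\cdot\dfrac gk$

The factor $r$ is logarithmic. A nearly quadratic bound therefore needs circuits for which the gap $g/k$ is nearly as large as the circuit itself.

### 3.5 Circuits from graphs

Let $G$ be a graph with vertices $1,\dots,N$, and color each vertex by its residue modulo 8. Call $G$ *admissible* iff it has at most $N^{1+\alpha}$ edges and every vertex has a neighbor of each color. Call a nonempty set $S$ of vertices *self-supporting* iff every vertex of $S$ has a neighbor of each color within $S$.

For admissible $G$, let $D=\lceil\log_2N\rceil$ and define the circuit $C_G$ by (12). It has one variable $x_v$ for each vertex. The large ORs stand for balanced binary trees of OR gates.

(12)
$$
y_{v,0}=x_v,\qquad
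y_{v,j}=x_v\wedge\bigwedge_{i=0}^{7}\ \bigvee_{\substack{u\text{ adjacent to }v\\ u\text{ of color }i}}y_{u,j-1}\quad(1\le j\le D),\qquad
\text{output}=\bigvee_v y_{v,D}
$$

Starting from a set of vertices, the circuit repeatedly removes those that lack a neighbor of some color, and checks that something survives. The use of layers to amplify the gap of a planted subgraph is close to Charikar et al. (2016). See also Chlamtáč et al. (2023) on the role of depth in this circuit problem. Appendix A.5 proves the properties that I need.

**Claim 7** *Fix $\alpha$, and let $N$ be large and $G$ admissible.*

*a. The circuit $C_G$ has at most $N^{1+2\alpha}$ gates.*

*b. A self-supporting set of at most $N^\alpha$ vertices yields, in polynomial time, a certificate of at most $N^{2\alpha}$ gates.*

*c. If $\{x_v:v\in X\}$ satisfies $C_G$, then some nonempty $U\subseteq X$ spans at least $2|U|$ edges.* ■

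A planted graph almost surely has a set as in (b). A random graph almost surely has no set $U$ as in (c) of size at most $N^{1-3\alpha}$. A learner that often produced revealing hypotheses would thus tell the two distributions apart. Conjecture (7) forbids this, and (11) applies with a gap $g/k$ of about $N^{1-5\alpha}$.

## 4 Algorithmic consequences

### 4.1 Consequences for OT and HG

Under their respective assumptions, claims 2 and 3 apply to the Gradual Learning Algorithm (Boersma 1997), with or without evaluation noise, and to any efficient variant of it. They apply to every efficient OT algorithm obtained from an HG algorithm by Magri's translation. They also apply to efficient HG and Noisy HG learners on the derived rows. A Maximum Entropy grammar whose weights fail a row prefers the loser to the winner with probability at least $1/2$, so half of each bound holds for efficient learners of such grammars.

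The claims also qualify the computational equivalence of the two frameworks. For linear classifiers with entries from a fixed finite range, Maass and Turán (1994) obtain $O(n^2\log n)$ errors in polynomial time, and show that $\Omega(n^2)$ are needed with any amount of time. Efficiency thus costs an HG learner very little. Under (7), it costs an OT learner a factor of nearly $n$. OT has the much smaller typology, but an efficient ranking learner cannot turn that into a polynomially smaller worst-case error bound.

The obstacle is the credit problem in its smallest form. With one winner-preferrer per row, claim 1 gives efficient near-linear learning. With two, claim 2 applies. Short rows are also the kind used in Pater's (2008) counterexample to the Gradual Learning Algorithm. Magri's update rule restores convergence on them, but under (7) no efficient rule achieves $O(n^{2-\varepsilon})$ errors.

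### 4.2 Learners that hold no grammar

Scheme (5) requires the learner to commit to a hypothesis before it sees the row. Consider instead a *predictor*. It is shown the set of winner-preferrers and the set of loser-preferrers, both nonempty, without being told which is which. It guesses which set prefers the winner, and is then told the answer. Its guesses need not agree with any one ranking.

**Claim 8** *There is a randomized polynomial-time predictor that makes $O(n\log^3n)$ expected errors on every OT-compatible sequence of rows with at most three non-even entries each.* ■

Appendix A.8 derives this from a theorem of Hazan et al. (2017). The rows in question include all short rows. Under (7), these data are therefore nearly a factor of $n$ harder to learn with a grammar than to predict without one.

### 4.3 What remains open

I have not proved a lower bound for predictors, and claim 8 shows that a nearly quadratic one would need longer rows. The lower bounds above also concern the worst case over constraint sets and orders of presentation. They do not address rows drawn independently from one fixed distribution, or any particular constraint set used in phonology. They do show that, under (7), an $O(n^{2-\varepsilon})$ guarantee for an efficient ranking learner must rest on some restriction of the data, and that sparsity of the rows is not enough.

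## A Appendices

### A.1 Proof of claim 1

*Proof.* Let $V_t$ be the set of rankings that are OT-compatible with the first $t-1$ rows. The probability of an error at time $t$ is
$$
1-\frac{|V_{t+1}|}{|V_t|}\le\ln\frac{|V_t|}{|V_{t+1}|}.
$$
The sum telescopes. Since $|V_1|=n!$ and no $V_t$ is empty, it is at most $\ln n!$.

If each row has one winner-preferrer, $V_t$ is the set of linear extensions of a partial order. These can be sampled within total variation distance $\eta$ of uniform in time polynomial in $n$ and $\log(1/\eta)$ (Bubley and Dyer 1999). Taking $\eta=2^{-t}$ at time $t$ adds at most $1$ to the bound. □

### A.2 Proof of claim 4

*Proof.* Let $Y$ consist of the output of $C^+$ and all gates $v$ with $\theta(c_v)>\theta(z)$. Take any $v\in Y$, so that $\theta(c_v)\ge\theta(z)$. By (9a), some port $p$ of $v$ has $\theta(p)>\theta(z)$. By (9b), each gate $u$ required by $p$ satisfies
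$$
\max\{\theta(c_u),\theta(z)\}>\theta(p)>\theta(z).
$$
Hence $\theta(c_u)>\theta(z)$ and $u\in Y$. This shows that $Y$ is a certificate of $C^+$. Its tickets satisfy $C^+$, so the variables to which they belong satisfy $C$. The output is not a ticket, so these variables are exactly $X(\theta)$. □

### A.3 Proof of claim 5

*Proof.* Write $\pi=1/((R+1)r\nu)$ for the probability of a given probe in one draw, so that $T\pi=1/2$.

First, early stopping is unlikely. A given set of $r-1$ tickets is entirely probed within $T$ draws with probability at most $(T\pi)^{r-1}=2^{1-r}$. There are $\nu r$ relevant sets. Since $\nu\le m\le2^{r/4}$ and $r\ge16$, the probability of stopping early is at most
$$
\nu r\,2^{1-r}\le2r\,2^{-3r/4}\le\tfrac18 .
$$

Second, a hypothesis $\theta$ that is not revealing fails a fresh draw with probability at least $g\pi$. If it fails some wiring row, that row alone has probability $1/(R+1)\ge g\pi$, because $g\le\nu$. If it passes all wiring rows, then $X(\theta)$ satisfies $C$ by claim 4, and so $|X(\theta)|>g$. More than $g$ tickets $v$ then have $\theta(c_v)>\theta(z)$, and $\theta$ fails each of their probes.

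For $1\le t\le T$, let $F_t$ be the event that round $t$ of the phase takes place and its hypothesis is not revealing. Then $\Pr(F_t)\ge7/8-\rho$. Both $F_t$ and that hypothesis are determined before the $t$th draw, which is independent of them. The expected number of errors is therefore at least
$$
T\cdot(7/8-\rho)\cdot g\pi=(7/8-\rho)\,g/2 .
$$
The bound is linear in $\rho$. It thus also holds when the circuit and the earlier rows are random, by conditioning on them and averaging. □

### A.4 Proof of claim 6

*Proof.* Before any phase, at most $Qkr\le n/6$ triples have been retired. At least $\lfloor n/3\rfloor-n/6\ge3rm-1\ge2rm$ remain, which is enough.

For the last circuit, choose any certificate, such as the set of all its gates. Let $Y_i$ be the extended certificate of phase $i$, which contains no ticket probed in that phase. Let $z_i$ be the main constraint of its output. For each $v\in Y_i$, *select* a port whose required gates all belong to $Y_i$. Such a port exists because $Y_i$ is a certificate.

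Build a ranking from the top down. For $i=1,2,\dots$ in turn, do the following.

(13) a. Go through the gates $v\in Y_i$ in circuit order. Place the selected port of $v$, and then $c_v$. The last constraint placed in this way is $z_i$.

  b. Place the remaining ports of the gates in $Y_i$.

No constraint is placed twice, since retired triples are not reused. After the last phase, place all remaining ports, and then all other remaining constraints. Now consider a row of phase $i$.

- A row (9a) is satisfied, because every main constraint is placed below one of its own ports.
- For a row (9b), say $[\{c_u,z_i\}\,;\,p]$, there are two cases. If $p$ is selected in phase $i$, then $u$ is an earlier gate of $Y_i$, and so $c_u$ is above $p$. Otherwise $p$ is below $z_i$, because its triple was not retired before phase $i$.
- A probe concerns a ticket outside $Y_i$. Its triple is not retired by the end of phase $i$, so its main constraint is below $z_i$.

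The ranking is thus OT-compatible with every row. □

### A.5 Proof of claim 7

*Proof.* (a) There are $N$ variables and $DN$ AND gates. An OR of $d$ gates takes $d-1$ binary gates. Each layer therefore has at most $2N^{1+\alpha}$ OR gates, and the output takes fewer than $N$. The total is $O(N^{1+\alpha}\log N)$, which is at most $N^{1+2\alpha}$ for large $N$.

(b) Let $S$ be self-supporting. Take the gates $y_{v,j}$ with $v\in S$ and $0\le j\le D$. In each of the eight trees feeding such a gate, add a path to some $y_{u,j-1}$ with $u\in S$. In the output tree, add a path to some $y_{v,D}$ with $v\in S$. Each path has at most $D$ OR gates. The result is a certificate with $O(|S|D^2)$ gates, which is at most $N^{2\alpha}$ for large $N$.

(c) Let $X_j$ be the set of vertices $v$ for which $y_{v,j}$ is true. We have $X_1\subseteq X_0=X$, and monotonicity gives $X_j\subseteq X_{j-1}$ for all $j$. Since the output is true, $X_D$ is nonempty.

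If $|X_{j-1}|>2|X_j|$ held for every $j$, we would have $|X_0|>2^D\ge N$. Hence $|X_{j-1}|\le2|X_j|$ for some $j$. Every vertex of $X_j$ has eight distinct neighbors in $X_{j-1}$. Counting each edge at most twice, the set $U=X_{j-1}$ spans at least $4|X_j|\ge2|U|$ edges. □

### A.6 Proof of claim 2

*Proof.* Fix a rational $\alpha$ with $0<\alpha<\min\{1/6,\varepsilon/9\}$, and take $\kappa=\alpha$ and $\beta=\alpha/2$. Write $p=N^{\alpha-1}$ and $q=K^{\beta-1}$ for the edge probabilities. Given $n$, choose the parameters as in (14).

(14) $\qquad N=\lfloor n^{1/(1+3\alpha)}\rfloor,\qquad m=\lceil N^{1+2\alpha}\rceil,\qquad k=\lceil N^{2\alpha}\rceil,\qquad g=\lfloor N^{1-3\alpha}\rfloor$

For large $n$ we have $k\le m$, $g\le N=\nu$ and $n\ge18rm$, as claims 5 and 6 require. The proof has four parts.

The *first* part concerns random graphs. Under (6a), the expected number of sets of $u\le g$ vertices that span at least $2u$ edges is at most
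$$
\binom Nu\binom{\binom u2}{2u}p^{2u}
\le\Big(\frac{eN}u\Big)^{u}\Big(\frac{eup}4\Big)^{2u}
=\Big(\frac{e^3}{16}\,uN^{2\alpha-1}\Big)^{u}
\le(2N^{-\alpha})^u .
$$
The sum over $u\ge1$ is $o(1)$. By claim 7c, the probability that $G$ is admissible and that at most $g$ variables can satisfy $C_G$ is $o(1)$.

The *second* part concerns planted graphs. Call the pair $(G,S)$ *good* iff $G$ is admissible and $S$ is self-supporting. Under (6b), the following hold.

- Given $S$, the number of edges is a sum of independent indicators with mean at most $N^{1+\alpha}/2+K^2$. By Chebyshev's inequality, it exceeds $N^{1+\alpha}$ with probability $o(1)$.
- Each vertex has at least $N/8-K-2$ potential neighbors of each color outside $S$. Some vertex therefore lacks a neighbor of some color with probability at most $8Ne^{-p(N/8-K-2)}=o(1)$.
- By Chebyshev's inequality, $S$ has at least $K/16$ vertices of each color with probability $1-o(1)$. It then fails to be self-supporting with probability at most $8Ke^{-q(K/16-1)}$, which is $o(1)$ because $qK=K^\beta$.

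Hence $(G,S)$ is good with probability $1-o(1)$.

The *third* part defines the data and applies the conjecture. Draw $Q$ independent planted pairs, each conditioned on being good. Run the phases of their circuits in succession, retiring triples according to the certificates of claim 7b. By claim 6, the sequence is always OT-compatible. It is independent of the learner's coins. Let $\rho_{n,i}$ be the probability that the learner uses a revealing hypothesis in phase $i$.

Consider test (15), whose input is a graph $G$ with $N$ vertices.

(15) a. Reject if $G$ is not admissible.

  b. For each $n$ that gives this $N$ in (14), and each $i\le Q$, run a fresh copy of the learner. Generate its first $i-1$ phases as above, from newly drawn good pairs. Use $C_G$ for phase $i$.

  c. Accept iff, in some run, a hypothesis used in the last phase is revealing for $C_G$.

The test knows the planted sets of the earlier phases, because it draws them itself. It needs no certificate for $C_G$.

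The test takes polynomial time. There are at most $(N+1)^2$ values of $n$, the sequences have polynomial length, and being revealing is easy to check. Good pairs are drawn by rejection. Allowing at most $N$ attempts per pair and rounding the sampling probabilities to $N$ bits changes the acceptance probability by only $o(1)$.

Under (6a), the test accepts with probability $o(1)$, by the first part. Under (6b), conditional on the input pair being good, the run with indices $n,i$ is distributed as the first $i$ phases defined above. The test thus accepts with probability at least $\rho_{n,i}-o(1)$, uniformly in $n$ and $i$. Conjecture (7) now gives
$$
\rho_{n,i}\le\tfrac12+o(1)\le\tfrac58
$$
for all large $n$ and all $i\le Q$.

The *fourth* part counts the errors. By claim 5 and (11), their expected total is at least
$$
\frac{ng}{96kr}\ \ge\ nN^{1-6\alpha}\ \ge\ n^{1+(1-3\alpha)(1-6\alpha)}\ \ge\ n^{2-9\alpha}\ \ge\ n^{2-\varepsilon}
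$$
for large $n$. The first step uses $r=O(\log N)$, and the second uses $N\ge n^{1-3\alpha}$. This expectation is over both the sequence and the learner's coins. They are independent, so some fixed sequence attains the bound. □

### A.7 Proof of claim 3

I use the following consequence of Dinur and Safra (2004). Fix $0<\delta<1$. Given a monotone formula with $s$ gates and an integer $1\le w\le s$, put $\Gamma=2^{(\log_2s)^{1-\delta}}$. It is NP-hard to distinguish the *positive* instances, which some set of at most $w$ variables satisfies, from the *negative* instances, which no set of at most $w\Gamma$ variables satisfies. Since this holds for every $\delta$, polynomial changes in size do not affect it, and the gates may be taken to be binary.

*Proof.* Take $\delta=\varepsilon/2$. Suppose that $E(n)<n\cdot2^{(\log_2n)^{1-\varepsilon}}$ for all large $n$.

Turn a formula into a circuit by replacing each variable with an AND of $s$ new variables. Add unused variables at the start of the list until there are $\nu=s^3$. Choose the parameters as in (16).

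(16) $\qquad m=2s^3,\qquad k=2ws,\qquad g=\lfloor ws\Gamma\rfloor,\qquad n=s^4$

For large $s$, the requirements of claims 5 and 6 are met. A positive instance gives a certificate with at most $s+ws\le k$ gates. A negative instance gives a circuit that no set of at most $g$ variables satisfies, so no hypothesis is revealing for it. By (11),
$$
\frac{Qg}8\ \ge\ \frac{n\Gamma}{384\,r}\ >\ E(n)
$$
for large $s$, uniformly in $w$.

Fix $s$ and $w$. A *history* of length $i$ is a particular outcome of $i$ successive phases on positive instances, together with the triples retired by certificates of at most $k$ gates. Call it *costly* iff the learner makes at least $ig/8$ expected errors on it. The empty history is costly. No history of length $Q$ is costly, by claim 6 and the last display. Choose a costly history $H$ of greatest length below $Q$.

Run a phase after $H$ on any positive instance with these values of $s$ and $w$. Its probability $\rho$ must exceed $5/8$. Otherwise, claim 5 would give at least $g/8$ expected errors in that phase, and some outcome of its draws would extend $H$ to a longer costly history.

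Now take $H$ as advice, one history for each pair $s,w$. This advice has polynomial size. Given an instance, run the learner on $H$ and then on a phase for the instance, and accept iff a hypothesis in that phase is revealing. Positive instances are accepted with probability above $5/8$, and negative instances never.

Repeat the procedure until its failure probability is below the reciprocal of the number of instances of that size. Some fixed choice of coins then works for all of them. This gives polynomial-size circuits for an NP-hard problem, contrary to the assumption. □

### A.8 Proof of claim 8

Hazan et al. (2017) study the following game, which they call online gambling. The player is given an ordered pair $(a,c)$ of items and announces a number $h_{ac}\in[0,1]$. It is then told a value $y\in\{0,1\}$ and pays $|h_{ac}-y|$. A ranking plays by announcing $1$ if $a$ is above $c$, and $0$ otherwise.

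They give a deterministic polynomial-time player whose total payment, on any sequence of $M$ rounds, exceeds that of every ranking by at most $B\sqrt{Mn\log^3n}$ for an absolute constant $B$. By the usual doubling of the horizon, $M$ need not be known in advance.

*Proof.* Write the two sets shown to the predictor as $\{a,b\}$ and $\{c\}$, allowing $a=b$. Compute what the player would currently announce on $(a,c)$ and on $(b,c)$. Guess that $\{a,b\}$ prefers the winner iff $(h_{ac}+h_{bc})/2\ge1/4$.

After an error, and only then, play one round on $(a,c)$ or $(b,c)$, chosen by a fair coin. Use $y=1$ if $\{a,b\}$ preferred the winner, and $y=0$ otherwise.

Fix a ranking that is OT-compatible with the sequence.

- If $y=1$, the player's expected payment exceeds $3/4$. That of the ranking is at most $1/2$, since it places at least one of $a,b$ above $c$.
- If $y=0$, the player's expected payment is at least $1/4$, and the ranking pays nothing.

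Each error thus adds at least $1/4$ to the expected difference in payments. For the total number $M$ of errors, Jensen's inequality gives
$$
\mathbb E[M]/4\le B\sqrt{\mathbb E[M]\,n\log^3n}.
$$
Hence $\mathbb E[M]\le16B^2n\log^3n$. □
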